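# The smallest ASM imprecise copulas that do not avoid sure loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest grid on which a discrete imprecise copula of minimal range can fail to avoid sure loss. Such an imprecise copula is given by two $n\times n$ alternating sign matrices. Košir, Perrone and Stopar found examples containing no copula for $n\ge17$ and asked for the least possible $n$. We show that it is $9$. For every $n\ge9$ we give an explicit self-dual example. For $n\le8$ we prove that every imprecise copula of minimal range contains a copula whose matrix is the average of two permutation matrices. For $n=8$ a single permutation matrix does not always suffice. The proofs use no computer calculation.

## 1. Introduction

In Walley's theory of imprecise probability [9], partial knowledge of a probability is described by lower and upper bounds. The most basic requirement on such bounds is that they *avoid sure loss*, that is, that some precise model lies between them. For the dependence of two random variables, the bounds form an *imprecise copula* in the sense of Montes et al. [6]. This is a pair of quasi-copulas subject to four inequalities on each rectangle. Omladič and Stopar [7] showed that these inequalities do not guarantee a copula between the bounds. Their example is built on a grid of size $10$.

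On a uniform grid, the quasi-copulas of minimal range are the corner sum matrices of alternating sign matrices (ASMs). An imprecise copula with two such bounds is an *ASM imprecise copula*. Košir and Perrone [2] constructed coherent families of them. Košir, Perrone and Stopar [3] proved coherence whenever both ASMs are dense. They also found self-dual ASM imprecise copulas of every size $n\ge17$ that do not avoid sure loss, and left the smallest such size as an open problem [3, §7]. We know of no smaller example of minimal range, and of no earlier nontrivial lower bound.

The objective of this paper is to solve this problem.

**Theorem 1.1.** *An ASM imprecise copula of size $n$ that does not avoid sure loss exists if and only if $n\ge9$. For every such $n$ it can be chosen self-dual.*

Most of the work lies in the lower bound. For $n=8$ we look for a middle row of a copula that extends both upwards and downwards. Each half of the grid imposes conditions on this row that single rectangles do not detect, and these involve only the six inner columns. In the simplest case, a conflict between the two halves requires four pairwise non-adjacent columns, which do not fit into six. We classify the possible conditions and show that no other conflict arises.

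The paper is organized as follows. Section 2 recalls the definitions, and Section 3 contains the example of size $9$. Section 4 describes the possible rows of a copula. Section 5 classifies the conditions imposed by one half of a grid of size $8$, and Section 6 proves the lower bound. Section 7 concludes.

## 2. Preliminaries

Let $L_n=\{0,1,\dots,n\}$. All intervals are intervals of integers. The *corner sum function* of an $n\times n$ matrix $A$ is $Q(A)(r,s)=\sum_{i\le r,\,j\le s}a_{ij}$, for $r,s\in L_n$. It is a *discrete copula* if $A$ is bistochastic. It is a *quasi-copula of minimal range* if $A$ is an ASM, that is, if all row and column sums are $1$ and all partial row and column sums are $0$ or $1$.

The volume of $R=[i,j]\times[k,l]$ is
$$V_F(R)=F(i,k)+F(j,l)-F(i,l)-F(j,k).$$
We call $(i,k)$ and $(j,l)$ the *main* corners of $R$, and the other two its *opposite* corners.

**Definition 2.1.** A pair $(P,Q)$ of quasi-copulas of minimal range on $L_n^2$ is an *ASM imprecise copula of size $n$* if, for all $i\le j$ and $k\le l$,
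$$
\begin{aligned}
Q(i,k)+P(j,l)&\ge P(i,l)+P(j,k), & P(i,k)+Q(j,l)&\ge P(i,l)+P(j,k),\\
Q(i,k)+Q(j,l)&\ge Q(i,l)+P(j,k), & Q(i,k)+Q(j,l)&\ge P(i,l)+Q(j,k).
\end{aligned}\tag{IC}
$$
It *avoids sure loss* if $P\le C\le Q$ for some discrete copula $C$.

The *main defect* $D_M^F$ at a point is the minimum of $0$ and the volumes of all rectangles having that point as a main corner. The *opposite defect* $D_O^F$ is defined likewise with opposite corners [1]. Put $F_M=F-D_M^F$ and $F_O=F+D_O^F$. Then (IC) says exactly that $P_M\le Q$ and $P\le Q_O$. The pair is *self-dual* if both are equalities.

Replacing both ASMs by their direct sums with an identity matrix creates no new rectangle of negative volume. This operation therefore preserves (IC) and self-duality. A copula between the enlarged bounds restricts to a copula between the original ones.

## 3. ASM imprecise copulas of size 9 need not avoid sure loss

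As in [3, §7], which adapts [7, §5], the obstruction is a region with two holes. Here the two bounds agree at every corner of the region.

**Theorem 3.1.** *For every $n\ge9$ there is a self-dual ASM imprecise copula of size $n$ that does not avoid sure loss.*

*Proof.* It suffices to treat $n=9$. Let $P=Q(A)$ and $Q=Q(B)$ for the following symmetric ASMs, in which dots denote zeros:
$$
A=\begin{pmatrix}
\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot\\
\cdot&\cdot&1&\cdot&-1&\cdot&\cdot&1&\cdot\\
\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot&\cdot\\
1&\cdot&-1&\cdot&1&\cdot&-1&\cdot&1\\
\cdot&\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot\\
\cdot&1&\cdot&\cdot&-1&\cdot&1&\cdot&\cdot\\
\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot
\end{pmatrix},\quad
B=\begin{pmatrix}
\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot\\
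\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot\\
1&\cdot&-1&\cdot&\cdot&\cdot&1&\cdot&\cdot\\
\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot&\cdot\\
\cdot&1&\cdot&\cdot&-1&\cdot&\cdot&1&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot\\
\cdot&\cdot&1&\cdot&\cdot&\cdot&-1&\cdot&1\\
\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&1&\cdot&\cdot
\end{pmatrix}.
$$
Summing entries shows that $Q-P$ is the indicator function of $\Omega\cup\Omega^{\mathsf T}$, where
$$\Omega=([1,2]\times[3,4])\cup([3,4]\times[5,7])\cup([2,4]\times[5,6])\cup([5,6]\times[7,8]).$$

Consider the rectangles whose only nonzero entry of $A$ is the one at $(3,5)$. Their main corners fill the first two blocks of $\Omega$. The entry at $(5,7)$ gives the other two blocks, and symmetry gives $\Omega^{\mathsf T}$. Up to transposition, the remaining rectangles of negative $P$-volume are $[2,5]\times[4,7]$ and $[4,5]\times[k,l]$ with $k\in\{1,2\}$, $l\in\{7,8\}$. They have volume $-1$ and give no new main corners. Hence $P_M=Q$.

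Now consider the rectangles whose only nonzero entry of $B$ is at $(3,3)$, $(5,5)$ or $(7,7)$. Their upper right corners fill, respectively,
$$(\{1\}\times[3,4])\cup(\{2\}\times[3,6]),\quad(\{2\}\times[5,6])\cup([3,4]\times[5,7]),\quad([3,6]\times\{7\})\cup([5,6]\times\{8\}).$$
The union is $\Omega$, so the lower left corners fill $\Omega^{\mathsf T}$. Up to transposition, the remaining rectangles of negative $Q$-volume are $[2,5]^2$, $[2,5]\times[2,6]$, $[4,7]^2$ and $[3,7]\times[4,7]$. They have volume $-1$ and give no new opposite corners. Hence $Q_O=P$, and $(P,Q)$ is a self-dual imprecise copula.

Finally, $P=Q$ at all corners of the squares $[2,7]^2$, $[3,4]^2$ and $[5,6]^2$, and each of these has $P$-volume $1$. A copula between $P$ and $Q$ would give mass $1-1-1=-1$ to the large square with the two small ones removed. This is impossible. ∎

## 4. Rows of an ASM imprecise copula

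Fix an ASM imprecise copula $(P,Q)$ of size $n$. We call $1,\dots,n$ *positions* and identify sets of positions with their indicator vectors. We write $x(J)=\sum_{j\in J}x(j)$, and $x[p,q]$ for $x([p,q])$.

Row $i$ of a corner sum function $F$ is encoded by the vector $(F(i,j)-F(i,j-1))_j$. For a copula these vectors increase with $i$. For $P$ and $Q$ they are $i$-element sets $S_i$ and $T_i$, the rows of the monotone triangles of [5]. Since $P\le Q$, the $m$th element of $T_i$ is at most the $m$th element of $S_i$. The closed interval between these two elements is the $m$th *range of level $i$*.

For a nonempty interval $J=(l,r]$ put
$$\ell_i(J)=\max\{0,\,P(i,r)-Q(i,l)\},\qquad u_i(J)=Q(i,r)-P(i,l).$$
Thus $\ell_i(J)$ counts the ranges of level $i$ contained in $J$, and $u_i(J)$ counts those meeting $J$. The inequalities $x(J)\ge\ell_i(J)$ and $x(J)\le u_i(J)$ are the *lower* and *upper bounds of level $i$*. In these terms (IC) reads as follows:

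> For $i\le k$, the sets $S_k,T_k$ satisfy the lower bounds of level $i$, and the sets $S_i,T_i$ satisfy the upper bounds of level $k$.

Put $\lambda_k=\max_{i\le k}\ell_i$ and $\mu_k=\min_{i\ge k}u_i$. Let $\mathcal D_k$ be the polytope of all $x$ with $\lambda_k(J)\le x(J)\le\mu_k(J)$ for every interval $J$. It lies in $[0,1]^n$ and contains $S_k$ and $T_k$. Its integer points are $k$-element sets, which we call its *states*.

In terms of partial sums, $\mathcal D_k$ is given by difference constraints $\varphi(r)-\varphi(l)\le w$, so it is an alcoved polytope [4]. We regard such a constraint as an arc $l\to r$ of weight $w$ and use the following standard facts [8].

- A system is solvable if and only if it has no simple cycle of negative weight.
- A solvable system with integer (half-integer) weights has an integer (half-integer) solution. For integer weights, our polytopes are the convex hulls of their integer points.
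- The pointwise maximum of two solutions is a solution. So the entrywise minimum of two states, listed increasingly, is a state.

**Lemma 4.1.** *The minimum and maximum of $x(J)$ on $\mathcal D_k$ are $\lambda_k(J)$ and $\mu_k(J)$.*

*Proof.* Put $\delta_i(l,r)=Q(i,r)-P(i,l)$. Call $i$ admissible for $(l,r)$ if $l<r$ and $i\ge k$, or if $l>r$ and $i\le k$. Let $d(l,r)$ be the least admissible $\delta_i(l,r)$, and put $d(l,l)=0$. Then $\mathcal D_k$ is given by $\varphi(r)-\varphi(l)\le d(l,r)$.

By (IC), the sum $\delta_i(l,m)+\delta_j(m,r)$ is at least $\delta_j(l,r)$ if $(i-j)(m-l)\ge0$, and at least $\delta_i(l,r)$ if $(j-i)(r-m)\ge0$. Let $i$ and $j$ be admissible for the two steps. If the steps have the same direction, one of these estimates applies and both indices are admissible for $(l,r)$. Otherwise both estimates apply, and one index is admissible unless $l=r$, in which case the sum is nonnegative.

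So $d$ satisfies the triangle inequality. Hence $\varphi=d(l,\cdot)$ is a solution, and it attains every bound $d(l,r)$. ∎

The bounds of a single level $k$ can also be encoded by an extra vertex $*$, with arcs $*\to r$ of weight $Q(k,r)$ and $l\to*$ of weight $-P(k,l)$. A *passage* $l\to*\to r$ gives an upper bound if $l<r$ and a lower bound if $l>r$. A simple cycle contains at most one passage.

**Lemma 4.2.** *Let $x,x'\in[0,1]^n$ satisfy the upper and the lower bounds of level $k$, respectively. Then some $y$ satisfies all bounds of level $k$ and has $y(J)$ between $x(J)$ and $x'(J)$ for every interval $J$. If $x,x'$ are integral (half-integral), $y$ can be chosen so too.*

*Proof.* Encode level $k$ by $*$. Both $x$ and $x'$ satisfy all the other constraints on $y$, and each passage is satisfied by one of them. So no simple cycle is negative. ∎

**Lemma 4.3.** *Suppose that $P\le C\le Q$, that $C$ is half-integral, and that the matrix of $C$ is nonnegative in columns $2,\dots,n-1$. Then some half-integral copula lies between $P$ and $Q$.*

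*Proof.* Write $C_i=C(i,\cdot)$. For $i=n-1,\dots,0$ in turn, replace $C_i$ by $\max\{\min\{C_i,C_{i+1}\},\,C_{i+1}-1\}$. This stays between $P(i,\cdot)$ and $Q(i,\cdot)$.

The step replaces $g=C_{i+1}-C_i$ by its truncation $g'$ to values between $0$ and $1$. Since $g(0)=0$, $g(n)=1$ and $g$ is increasing on $[1,n-1]$, the function $g'$ is increasing on $L_n$. The amount $g-g'$ added to $C_i$ is increasing on $[1,n-1]$, so the hypothesis persists for the next step. ∎

From now on $n=8$. Positions $2,\dots,7$ are called *inner*, and we abbreviate a set such as $\{1,4,7\}$ to $147$. Put
$$\mathcal D=\mathcal D_4,\qquad\mathcal U=\mathcal D_3,\qquad\mathcal V=\{1-x:x\in\mathcal D_5\}.$$
The word *state* alone means a state $X=\{x_1<x_2<x_3<x_4\}$ of $\mathcal D$. The letters $U$ and $V$ always denote states of $\mathcal U$ and $\mathcal V$, which are triples.

Reversing the rows of both ASMs and exchanging them gives another ASM imprecise copula. This *reflection* replaces $x\in\mathcal D$ by $1-x$ and exchanges $\mathcal U$ with $\mathcal V$. Doing the same with columns gives the *mirror image*.

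Two consequences of (IC) and Lemmas 4.1 and 4.2 will be used constantly.

- **(F1)** An end point of a range of level at most $3$ lies in some state and is omitted by some $V$. No $V$ contains a whole range of level at most $3$.
- **(F2)** For any $U$ and $V$, some state contains $U\setminus V$ and is disjoint from $V\setminus U$.

A lower bound on $x(p)$ is an arc $p\to p-1$, and an upper bound on $x(q)$ is an arc $q-1\to q$. If $|p-q|=1$, these arcs have the same head or the same tail, so no simple cycle contains both. We write $p\Rightarrow q$ if every state containing $p$ contains $q$.

**Lemma 4.4.** *Let $p\ne q$ and $p\Rightarrow q$, where some state contains $p$ and some state omits $q$. Then $p$ and $q$ are not adjacent.*

*Suppose also that some $U$ contains $p$ and omits $q$. Let $J_p$ consist of $p$ and the positions strictly between $p$ and $q$, and define $J_q$ likewise. Then for some integer $j$ we have $V(J_q)\le j\le V(J_p)$ for all $V$, and $J_q$ contains at least $|J_q|-j$ ranges of level $4$.*

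*Proof.* Encode level $4$ by $*$. The system $x\in\mathcal D$, $x(p)\ge1$, $x(q)\le0$ has a negative simple cycle, which must use both added arcs. So $p$ and $q$ are not adjacent. The two remaining paths of the cycle give $x(J_q)\ge\kappa\ge x(J_p)$ on $\mathcal D$ for some integer $\kappa$.

The given $U$ satisfies every constraint of the system except possibly the lower bounds of level $4$. So the cycle has a lower passage, and hence no upper one. Both inequalities therefore hold on $\mathcal D_5$, and we take $j=|J_q|-\kappa$. By Lemma 4.1, $U(J_p)\le\kappa$, so $\lambda_3(J_q)\le U(J_q)<\kappa\le\lambda_4(J_q)$. Thus $\ell_4(J_q)\ge\kappa$. ∎

## 5. The conditions imposed by one half of the grid

We denote the ranges of the upper half as follows.

| Level | Ranges |
|---|---|
| 1 | $I=[t,s]$ |
| 2 | $I_1=[t_1,s_1]$, $I_2=[t_2,s_2]$ |
| 3 | $R_i=[a_i,b_i]$, $i=1,2,3$ |
| 4 | $[e_i,f_i]$, $i=1,\dots,4$ |

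Consecutive rows of a monotone triangle interlace, so
$$t_1\le t\le t_2,\qquad a_i\le t_i\le a_{i+1},\qquad e_i\le a_i\le e_{i+1},$$
and the same inequalities hold for $s,b,f$ in place of $t,a,e$.

The *gaps* are $G_1=(b_1,a_2)$ and $G_2=(b_2,a_3)$, and we put $H=(s_1,t_2)$. These intervals may be empty. By (IC), no end point of a range of level $1$ or $2$ lies in a gap, and $t,s\notin H$. In a state, only $x_2$ can lie in $G_1$ and only $x_3$ in $G_2$. Put
$$Z_1=I_1\setminus G_1,\qquad Z_2=I_2\setminus G_2,\qquad Z=Z_1\cup Z_2,\qquad Z_0=I\cap Z.$$

A pair $v_1<v_2$ with $v_1\in Z_1$ and $v_2\in Z_2$ is *narrow* if $b_1<v_1$ and $v_2<a_3$. It is an *edge* if it meets $I$ and is not narrow. The edges are exactly the sets that satisfy the lower bounds of levels $1,2$ and the upper bounds of levels $2,3$. In particular, $S_2$ and $T_2$ are edges.

A point $x\in\mathcal D$ is *good* if it dominates a convex combination of edges at all inner positions. A state is *bad* if it contains no edge. All notions for the lower half are defined by reflection, so they apply to $1-x$ and to complements of states. A *solution* is a half-integral $x\in\mathcal D$ such that $x$ is good for the upper half and $1-x$ is good for the lower half.

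**Lemma 5.1.** *If there is a solution, some half-integral copula lies between $P$ and $Q$.*

*Proof.* The convex hull of the edges is given by difference constraints, so the point $y$ of it dominated by the solution $x$ can be taken half-integral. Use $y$ as row $2$ and $x$ as row $4$. Lemma 4.2 supplies row $1$ between $0$ and $y$, and row $3$ between $y$ and $x$. Do the same in the lower half and apply Lemma 4.3. ∎

A *cover* is a set of positions meeting every edge. It is *wide* if it is disjoint from some narrow pair.

**Lemma 5.2.**

(a) *A set $F\subseteq Z$ with $|F|\ge2$ that meets $I$, $I_1$ and $I_2$ contains an edge or a narrow pair.*

(b) *A point $x\in\mathcal D$ dominates a convex combination of edges at all positions if and only if*
$$x(Z_0),\,x(Z_1),\,x(Z_2)\ge1,\qquad x(Z)\ge2,\qquad x(W)\ge1\ \text{ for all wide covers }W.\tag{1}$$

(c) *If $W$ is a wide cover, then $t_1\le b_1$, $a_3\le s_2$ and $b_1,a_3\in W$. Moreover, one of the following holds:*

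- (w0) $[t_1,b_1]\cup[a_3,s_2]\subseteq W$;
- (w1) $t_1<t\le b_1$, $s<a_3$ *and* $t_2\in W$;
- (w2) $a_3\le s<s_2$, $b_1<t$ *and* $s_1\in W$.

*Proof.* (a) An element of $F\cap I$ can be paired with another element of $F$ so that one lies in $I_1$ and the other in $I_2$. If they are in the wrong order, both lie in $I_1\cap I_2$ and we exchange their roles.

(b) First, every element of $Z$ lies in an edge. By symmetry take $v\in Z_1$. If $v\ge t$, use $\{v,s_2\}$. If $v<t$ and $v\le b_1$, use $\{v,t_2\}$, noting that $T_2$ meets $I$. If $b_1<v<t$, then $a_2<t$, so $T_3$ meets $I$ in $a_3$, and we use $\{v,a_3\}$.

Every edge satisfies (1), so (1) is necessary. By the cycle criterion, $x$ dominates a convex combination of edges provided $x(K)\ge\rho(K)$ for all sets $K$, where $\rho(K)$ is the least size of the intersection of $K$ with an edge. If $\rho(K)=2$, then $K\supseteq Z$. If $\rho(K)=1$, apply (a) to $Z\setminus K$. Then $K$ contains $Z_0$, $Z_1$ or $Z_2$, or omits at most one element of $Z$, or is a wide cover. In each case (1) suffices.

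(c) Let $W$ miss the narrow pair $v_1<v_2$. Since $t_2\le v_2<a_3$ and $T_2$ is not narrow, $t_1\le b_1$.

Suppose that $v\in[t_1,b_1]\setminus W$. Then $\{v,v_2\}$ misses $I$, so $v<t$ and $s<v_2\le b_2$. Hence $S_3$ meets $I$ in $b_1$, which gives $t\le b_1$ and $v\ne b_1$. Also $\{v,t_2\}$ is an edge, so $t_2\in W$. Thus $b_1\in W$ always, and either $[t_1,b_1]\subseteq W$ or (w1) holds. The mirror argument completes the proof. ∎

A set occurring in (1) is *hidden* if some state violates its inequality. Such a state is bad. Only the hidden inequalities need to be checked on $\mathcal D$. If $I_1\cap I_2=\emptyset$, the inequality for $Z$ follows from those for $Z_1$ and $Z_2$.

We call the half *special* if $I$ meets $H$ and contains neither $I_1$ nor $I_2$, that is, if
$$t_1<t\le s_1,\qquad s_1+2\le t_2\le s<s_2.$$
Otherwise it is *ordinary*. A bad state is *left-bad* if $x_2\in G_1$ and *right-bad* if $x_3\in G_2$.

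**Lemma 5.3.** *Let the half be ordinary. Then every $U$ contains an edge. If $X$ is bad but not right-bad, then $t_1\le b_1$, $a_1\le x_1<b_1<x_2$, and $\{b_1,x_3,x_4\}$ is a state of $\mathcal U$. If $X$ is left-bad, then $G_1\subseteq I_1$.*

*Proof.* Take a state of $\mathcal U$ or $\mathcal D$ that avoids the gaps. It meets $Z_1$ and $Z_2$ and has at least two elements in $Z$. It also meets $Z_0$, because the half is ordinary. By Lemma 5.2(a) it contains an edge or a narrow pair, and no $U$ contains a narrow pair.

Let $X$ be left-bad. The lower bounds of level $3$ give $x_1\in R_1$, $x_3\in R_2$ and $x_4\in R_3$. If $G_1$ missed $I_1$, the triple $X\setminus\{x_2\}$ would still satisfy the lower bounds of levels $1$ and $2$. (If $x_2\in I$, then $x_2\in H$, so $I$ contains $I_1$ or $I_2$.) The triple would then lie in $\mathcal U$ and contain an edge. Hence $G_1\subseteq I_1$ and $b_1\in I_1$. One of $x_3,x_4$ lies in $I_2$. If $b_1\notin I$, then $t\ge a_2$, so one of $x_3,x_4$ lies in $I$.

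Let $X$ be bad and avoid the gaps. Then $\{x_2,x_3\}$ is narrow, and again $x_1\in R_1$, $x_3\in R_2$, $x_4\in R_3$. The complement of $X$ is a wide cover, so $b_1\in I_1$. Also $x_3\in I_2$. If $b_1\notin I$, then $s\ge b_2$ because $S_3$ meets $I$, and so $x_3\in I$.

In both cases $\{b_1,x_3,x_4\}$ satisfies the bounds of level $3$ and the lower bounds of levels $1$ and $2$. It inherits the remaining upper bounds from $X$ and $S_3$, since an interval containing $b_1$ and $x_3$ contains $x_2$. So it lies in $\mathcal U$. As $X$ is bad, $x_1\neq b_1$. ∎

**Definition 5.4.** Up to mirror image, we call the half

- *trivial* if every $x\in\mathcal D$ is good;
- *simple*, with pair $\{p,p'\}$, if every $x\in\mathcal D$ with $x(p)+x(p')\ge1$ is good, where $p,p'$ are inner positions, are end points of ranges of level at most $3$, and satisfy $b_1\le p$ and $p+2\le p'\le a_3$;
- *one-gap* if it is ordinary, $a_2<b_2$, and it has a left-bad state but no right-bad state;
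- *two-gap* if it is ordinary, $a_2<b_2$, and it has both a left-bad and a right-bad state;
- *nested* if it is special and has a hidden wide cover satisfying (w0);
- a *chain* if it is special and not nested, $Z_0$ and $Z_1$ are hidden, and $t>b_1$.

The last three types are called *broad*.

**Proposition 5.5.** *Every half has one of these six types. In a chain, each hidden cover in (1) contains $\{t_1,s_1\}$ or $\{s_1,t_2\}$.*

*Proof.* We may assume that there is a bad state.

*Ordinary halves.* Suppose that $a_2=b_2$. Then every state contains $a_2$, and there is no narrow pair. A range of level $1$ or $2$ that meets a gap contains $a_2$, so $Z_0,Z_1,Z_2$ are not hidden. Hence only $Z$ is hidden, and $I_1\cap I_2=\{a_2\}$. It follows that $b_1,a_2,a_3\in Z$. A bad state omits $b_1$ and $a_3$, so these are inner. The half is simple with pair $\{b_1,a_3\}$.

If all bad states avoid the gaps, only wide covers are hidden, and the same pair works by Lemma 5.2(c). The remaining ordinary halves are one-gap or two-gap.

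*Special halves that are not nested.* Here $Z_0$ contains $s_1$ and $t_2$, and the inequality for $Z$ is redundant. Suppose first that neither $Z_1$ nor $Z_2$ is hidden. Conditions (w1) and (w2) exclude each other. So the half is simple, with pair $\{s_1,t_2\}$ if no wide cover is hidden, $\{b_1,t_2\}$ in case (w1), and $\{s_1,a_3\}$ in case (w2).

By symmetry, it remains to consider a hidden $Z_1$. A violating state has $x_2\in G_1\subseteq I_1$, $x_1\in R_1\setminus I_1$ and $x_3\in R_2\setminus I_1$. Thus
$$a_1<t_1\le b_1,\qquad b_1+2\le a_2\le s_1<b_2,\qquad e_2<a_2,\qquad s_1+2\le t_2<s_2\le b_3.\tag{2}$$
In particular $t_2\ge6$. A hidden $Z_2$ would give $t_2\le5$ by the mirror argument, so $Z_2$ is not hidden.

If a wide cover is hidden, then $t_2<a_3<b_3$, which forces $t_1=b_1=2$. The cover then satisfies (w2). So every hidden cover in (1) other than $Z_0$ contains $t_1$, $b_1$ and $s_1$. If $Z_0$ is not hidden, or if $t\le b_1$, the half is simple with pair $\{b_1,s_1\}$. Otherwise it is a chain. ∎

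A half-integral point $\bar U\in\mathcal U$ is *sufficient* if every $x\in\mathcal D$ that dominates it at the inner positions is good. A state of $\mathcal U$ containing an edge is sufficient, and so is an average of two such states. The half is *spread* if some sufficient $\bar U$ has $\bar U(j)\le\frac12$ at each inner $j$ for which $\{j\}$ is not a range of level $3$.

**Lemma 5.6.** *Let the half be one-gap, and call $z=b_1$ its centre. Then $a_1<z\le4$ and $z+2\le a_2$, and the following hold.*

(a) *A point $x\in\mathcal D$ is good if $x(z)+x(a_2)\ge1$, $x(z)+x(a_3)\ge1$, and either $x(Z)\ge2$ or $b_2<a_3$.*

(b) *A state containing $z$ or $\{a_2,a_3\}$ is good. The average of a state containing $\{z,a_2,a_3\}$ with any state is good.*

(c) *If $f_2<a_2$, then $T_4=\{e_1,e_2,a_2,a_3\}$. If $f_3<a_3$, then $e_4=a_3$. If $f_2\ge a_2$ and $f_3\ge a_3$, then $E=\{a_1,a_2,a_3,f_4\}$ is a state.*

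(d) *The half is spread unless $b_2=a_3$.*

*Proof.* The inequalities follow from Lemma 5.3 and $a_2<b_2<b_3\le8$. We have $z,a_2\in Z_1$. Since $S_2$ is not narrow, $a_3\in Z_2$.

There is no right-bad state, so $Z_2$ is not hidden. If $Z_0$ is hidden, then it contains $Z_1$ or $I\supseteq G_1$, so it contains $z$ and $a_2$. Wide covers contain $z$ and $a_3$. If $b_2<a_3$ and $I_1\cap I_2\ne\emptyset$, then $x(Z)\ge x(z)+x(R_2)+x(a_3)$. This proves (a). Part (b) follows, since bad states omit $z$ and every state meets $Z_2$.

The first two claims of (c) hold because $T_3$ satisfies the upper bounds of level $4$. For the third, $a_1\le f_1$ by Lemma 5.3, so $e_i\le a_i\le f_i$ for $i\le3$. Thus $E$ satisfies the bounds of level $4$, and it contains $T_3$. An interval contains at most as many elements of $E$ as of $S_4$ if it contains $f_4$, and as many as of $T_3$ otherwise. So $E$ is a state.

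For (d), take $\frac12(S_3+T_3)$. ∎

We now turn to the broad types. In a two-gap half, Lemma 5.3 and its mirror image force
$$R_1=[1,2],\quad R_2=[4,5],\quad R_3=[7,8],\qquad[e_2,f_2]\supseteq[3,4],\quad[e_3,f_3]\supseteq[5,6].\tag{3}$$
In a nested half, a narrow pair and a state missing the cover give
$$a_1<t_1\le b_1<s_1,\qquad a_2\le s_1,\qquad s_1+2\le t_2\le b_2,\qquad t_2<a_3\le s_2<b_3.\tag{4}$$
A chain satisfies (2). Let $K$ be $\{2,4,5,7\}$, $\{t_1,s_1,t_2,s_2\}$ or $\{t_1,s_1,t_2\}$, according as the half is two-gap, nested or a chain.

In nested halves and chains, $U_S=\{a_1,s_1,s_2\}$ is a state of $\mathcal U$. Indeed, it satisfies the bounds of level $3$, contains $S_2$, and inherits the other upper bounds from $S_2$ and $T_3$. Likewise $U_T=\{t_1,t_2,b_3\}$ is a state of $\mathcal U$ in these types whenever $t_2\le b_2$.

An interval $J$ of inner positions is *thin* on a polytope if $x(J)\ge|J|-1$ there.

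**Lemma 5.7.** *Let the half be broad.*

(a) *Every $x\in\mathcal D$ with $x\ge\frac12$ on $K$ is good. In a chain, every state containing $s_1$ is good. No $V$ contains two adjacent elements of $K$.*

(b) *Some average $\bar U$ of two states of $\mathcal U$ equals $\frac12$ on $K$ and is at most $\frac12$ at all inner positions, except that $\bar U(7)=1$ and $\bar U(5)=0$ in a chain with $R_3=\{7\}$. In particular, the half is spread.*

(c) *If $J$ is thin on $\mathcal U$, then $|J|\le2$. If $|J|=2$ and some $p\in K\setminus J$ is adjacent to $J$, then one of the following holds:*

- *the half is nested and, up to mirror image, $J=[2,3]$, $p=4$ and $I_1=[3,4]$;*
- *the half is a chain, $J=[s_1,s_1+1]$ and $p=t_2$.*

(d) *If $J$ is thin on $\mathcal D$ and $|J|\ge3$, then $|J|=3$ and $J\supseteq[e_i,f_{i+1}]$ for some $i$. In a two-gap half there is no such $J$, and no inner position lies in every state.*

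*Proof.* (a) In a two-gap half, such an $x$ dominates $\frac12(147+258)$ at the inner positions. In a nested half it dominates $\frac12(S_2+T_2)$. For chains use Proposition 5.5. Two adjacent elements of $K$ always form a range, so (F1) gives the last claim.

(b) Use $147$ and $258$ in a two-gap half, and $U_S$ and $U_T$ in a nested half.

Consider a chain with $t_2\le b_2$. Then $U_S$ and $U_T$ work unless $s_2=b_3=7$ and $a_3=6$. In that case $I_1=[2,4]$, $I=R_2=[4,6]$ and $I_2=[6,7]$. A state missing $Z_0=\{4,6\}$ contains $5$, $7$ and one of $2,3$. So $257$ satisfies the upper bounds, and we use it with $T_3=146$.

Now consider a chain with $b_2<t_2$, so that $a_3=t_2$. If $a_2=s_1$, use $T_3$ and $\{t_1,b_2,b_3\}$. Otherwise (2) forces $T_3=147$, $S_3=268$ and $K=\{2,5,7\}$. A state containing $5$ has another inner element, so $\mu_4([2,5])\ge2$ or $\mu_4([5,7])\ge2$. Use $147$ and $258$ in the first case, and $157$ and $268$ in the second.

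(c) For $|J|\ge3$ we have $\bar U(J)\le|J|/2<|J|-1$. A thin interval with two elements contains a range of level at most $3$, by Lemma 4.1. The list is now read off from (2), (3) and (4).

(d) By (c) and Lemma 4.1, $J$ contains $|J|-1$ ranges of level $4$. In every broad type, (2)–(4) and interlacing give $f_3-e_1\ge4$, $f_4-e_2\ge4$ and $f_4-e_1\ge6$. So $|J|\ge4$ would imply $|J|\ge5$ and then $|J|\ge7$, which is impossible. The last claim follows from (3). ∎

## 6. ASM imprecise copulas of size at most 8 always avoid sure loss

We now combine the two halves. **In the proof of each lemma below we assume that there is no solution and derive a contradiction.** Thus a good state has a complement that is bad for the lower half, and a state with a good complement is bad. Lemma 4.2 also gives the following criterion.

- **(F3)** If $\bar U\in\mathcal U$ and $\bar V\in\mathcal V$ are sufficient for their halves and $\bar U+\bar V\le1$ at the inner positions, there is a solution. In particular, there is one if both halves are spread.

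For a simple lower half we denote its pair by $\Lambda$. Then every good state contains $\Lambda$. Also, every $V$ has an element $\le\min\Lambda$ and an element $\ge\max\Lambda$.

**Lemma 6.1.** *If both halves are simple, there is a solution.*

*Proof.* Let the pairs be $\{p,p'\}$ and $\{q,q'\}$, in any order. Each of $p,p'$ implies each of $q,q'$. If the pairs were disjoint, Lemma 4.4 would give four pairwise non-adjacent inner positions, which is impossible.

So let $p=q$. Then $p'\Rightarrow p\Rightarrow q'$. A state containing $p'$ contains both $p$ and $p'$, and a state omitting $q'$ omits both $q$ and $q'$. Their average is a solution. ∎

**Lemma 6.2.** *If the upper half is one-gap and the lower half is simple, there is a solution.*

*Proof.* Let $\Lambda=\{q<q'\}$.

*Step 1: the position of the centre.* Let $r\in\Lambda\setminus\{z\}$. Then $z\Rightarrow r$. A state omitting $r$ is bad, so Lemma 5.3 gives a $U$ that contains $z$ and omits $r$. By Lemma 4.4 there is $j_r\ge1$ with two properties:

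- every $V$ containing $r$ contains $z$ and has $j_r-1$ elements strictly between them;
- every $V$ omitting $z$ omits $r$ and has $j_r$ elements strictly between them.

Fix $V^0$ omitting $z$. It has an element below $q$ and one above $q'$, so $z$ cannot lie strictly between $q$ and $q'$. Since $z\le4\le q'$, either $z\in\Lambda$ or $z<q$.

Suppose that $z\in\Lambda$. If a state contains $\{a_2,a_3\}$, it is good and so contains $z$. Its average with a state omitting the other element of $\Lambda$, and hence also $z$, is a solution. So no state contains $\{a_2,a_3\}$. This gives $a_3\le7$, and Lemma 5.6(c) gives $b_2\le f_3<a_3$. Hence $z\le3$ and $z=q$, and $V^0$ shows that $j_{q'}=1$.

If instead $z<q$, every $V$ containing $q$ has the form $\{z,q,v\}$ with $v\ge q'$. So $j_q=1$.

*Step 2: the ranges of level 4.* In both cases there is $r\in\Lambda$, with $r\ge z+2$, such that $(z,r]$ contains $r-z-1$ ranges of level $4$. They do not all lie in $(z+1,r]$, because some state omits $r$. Since $e_1<z$ and $e_3\ge a_2$, we get $e_2=z+1$. The right end points are distinct, so $f_2\le z+2$. As $z$ lies in some state, $f_1=z$. Thus $S_4$ is good and contains $\Lambda$.

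Suppose that $f_2<a_2$. Then $T_4$ is good by Lemma 5.6, so $\Lambda\subseteq S_4\cap T_4\subseteq\{z+1,a_3\}$. But $z+1\notin\Lambda$ by Lemma 4.4. Hence $f_2=a_2=z+2$.

Suppose that $f_3<a_3$. Then $e_4=a_3$, and $\frac12(S_4+T_4)$ is good by Lemma 5.6(a). So $T_4$ meets $\Lambda$. Any element of $S_4\cap T_4$ other than $a_2$ is a one-element range, and is therefore not in $\Lambda$. Hence $a_2\in T_4$, so $T_4$ is good. But it contains only one element of $\Lambda$, a contradiction.

So $f_3\ge a_3$ and $E$ is a good state. By Step 1, $z<q$. Moreover,
$$\Lambda\subseteq E\cap S_4\subseteq\{a_2,a_3,f_4\},\qquad\text{and }a_3\in\Lambda\text{ only if }a_3=f_3.$$
By Lemma 5.6(b), the states found in the next two steps average to a solution.

*Step 3: some state contains $\{z,a_2,a_3\}$.* If $\mu_4([z,a_3])\ge3$, replace $a_1$ by $z$ in $E$. No lower bound is violated, since no range of level at most $4$ ends before $z$. The upper bounds follow from $E$, from $S_4$ and from the assumption.

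Suppose instead that $\mu_4([z,a_3])\le2$. Then $a_3<f_3$, so $q'=f_4$. Since $u_4([z,a_3])\ge3$, we have $\mu_5([z,a_3])\le2$. Hence $V[z,a_3]\ge a_3-z-1\ge2$ for every $V$. As $V$ also has an element $\ge q'$, it follows that $a_3=z+3$.

By Lemma 4.1, some $V$ misses the interval $[a_2,a_3]\subseteq T_3$. It equals $\{z,z+1,v\}$ with $v\ge q'$. Its entrywise minimum with a $V$ containing $q'$ is $\{z,z+1,q'\}$. Applying (F2) to this triple and $T_3$ gives a solution, a contradiction.

*Step 4: some state omits both $q$ and $q'$.* Otherwise the cycle criterion gives $\lambda_4([q,q'])>\mu_4((q,q'))$. Write $q=f_i$ and $q'=f_j$. Each is omitted by some state, so $e_i<q$ and $e_j<q'$. Hence
$$\ell_4([q,q'])\le j-i\le u_4((q,q')).$$
Also $\lambda_3([q,q'])\le j-i$. For $j=4$ this is shown by $T_3$. For $j=3$ it is shown by $S_3$, since then $q'=a_3<b_3$.

A $V$ containing $q$ misses $(q,q')$, so $\mu_5((q,q'))=q'-q-1$. Therefore $q'-q-1<j-i$, which forces $(i,j)=(2,4)$ and $f_4=a_2+2$. Now $a_2\le e_3<e_4<f_4$ gives $e_3=a_2$ and $e_4=a_3$. So $T_4$ is good and omits $q'$, a contradiction. ∎

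**Lemma 6.3.** *If both halves are one-gap, there is a solution.*

*Proof.* We mark the data of the lower half with primes. Suppose that $z\ne z'$. A state omitting $z'$ is bad, so Lemma 5.3 gives a $U$ containing $z$ and omitting $z'$. By reflection, some $V$ contains $z'$ and omits $z$. Then (F2) gives a solution.

So $z=z'$. A centre is at most $4$, or at least $5$ in the mirror image. We may therefore assume that both halves are oriented as in Lemma 5.6. Every good state contains $z$, and so does every good complement. If some state contains $\{a_2,a_3\}$ and some complement contains $\{a_2',a_3'\}$, the average of the two states is a solution by Lemma 5.6(b).

By reflection, assume that no complement contains $\{a_2',a_3'\}$. Then $a_3'\le7$, and Lemma 5.6(c) gives $a_2'<e_3'\le f_3'<a_3'$. In particular $b_2'<a_3'$, so the lower half is spread. The upper half is then not spread, so $a_3=b_2\le f_3$.

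The set $E$ omits $z$, so it is not a state. Hence $f_2<a_2$, and $T_4$ is good and equals $\{e_1,z,a_2,a_3\}$. Its complement meets $R_1'\subseteq[1,z]$, so $z\ge3$. Thus $a_2'\ge5$ and $e_3'=f_3'=6$. Every state then has three elements below $6$. This contradicts $f_3\ge b_2>a_2\ge5$. ∎

**Lemma 6.4.** *If the upper half is broad and the lower half is simple or trivial, there is a solution.*

*Proof.* Put $\Lambda=\emptyset$ if the lower half is trivial. Call the quantities $x(p)$ for $p\in K$ and $1-x(q)$ for $q\in\Lambda$ *terms*. By Lemma 5.7(a), the system "$x\in\mathcal D$ and every term is at least $\frac12$" is not solvable. Encode level $4$ by $*$, and take a negative simple cycle using the least number $m$ of term arcs.

The other arcs of the cycle show that these $m$ terms sum to at most some integer $r<m/2$ on $\mathcal D$. Each term attains the value $1$, so $r\ge1$ and $m\ge3$. In the cycle, no position from $K$ is equal or adjacent to one from $\Lambda$. There are six inner positions and $K$ is not a block of four consecutive ones, so $m\le4$. Hence $r=1$, and minimality gives $m=3$.

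The point $\bar U$ of Lemma 5.7 satisfies all constraints except possibly the lower bounds of level $4$. So the cycle has a lower passage and no upper one. The three paths between the term arcs therefore give three interval bounds with this property: *all three hold on $\mathcal D$ and on $\mathcal D_5$, and at most one fails on $\mathcal U$.*

For each of the three terms choose a *witness* $V$ such that the term equals $1$ at $1-V$. The other two terms vanish there, and all three bounds are tight. So each of the three intervals $J$ has the same *value* $V(J)$ at all witnesses. A lower bound with value $\nu$ reads $x(J)\ge|J|-\nu$.

The three arcs can occur in two cyclic orders. The table lists the intervals bounded above and then, after the semicolon, those bounded below. The letters $p$ denote elements of $K$, and the letters $q$ elements of $\Lambda$. The reversed versions of rows 2 and 5 are treated in the same way.

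| | Positions | Order (a) | Order (b) |
|---|---|---|---|
| 1 | $p<p'<p''$ | $[p,p'']$; $(p,p')$, $(p',p'')$ | $[p,p']$, $[p',p'']$; $(p,p'')$ |
| 2 | $q<p<p'$ | $(q,p']$; $(p,p')$, $[q,p)$ | $(q,p]$, $[p,p']$; $[q,p')$ |
| 3 | $p<q<p'$ | $[p,p']$; $(p,q]$, $[q,p')$ | $[p,q)$, $(q,p']$; $(p,p')$ |
| 4 | $q<p<q'$ | $(q,p]$, $[p,q')$; $[q,q']$ | $(q,q')$; $[q,p)$, $(p,q']$ |
| 5 | $q<q'<p$ | $(q,q')$, $(q',p]$; $[q,p)$ | $(q,p]$; $[q,q']$, $[q',p)$ |

*Row 1.* Each witness contains exactly two of $p,p',p''$. In order (b), both closed intervals have value at least $2$. The witness omitting $p'$ would then have four elements.

In order (a), both open intervals are nonempty by Lemma 5.7(a), and their values sum to at most $1$. One has value $0$, so it lies in every state and its bound fails on $\mathcal U$. In particular, the half is not two-gap. The other has value $1$ and is thin on $\mathcal U$. By Lemma 5.7(c) it is a single position $g$. Now $[p,p'']$ has value $3$, so every $V$ lies in $\Sigma=\{p,p',p'',g\}$, and $\Lambda\subseteq\Sigma$.

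In a chain, $U_S$ meets $\Sigma$ only in $s_1$. In a nested half, one of $U_S,U_T$ meets $\Sigma$ in a single element, which is one of $p,p',p''$. The witness omitting this element is disjoint from that triple, and it meets $\Lambda$ if $\Lambda\ne\emptyset$. Then (F2) gives a solution.

*Row 2.* One witness is $\{q,p,p'\}$. In order (b), the witness omitting $p$ contains $p'$ and meets both $(q,p)$ and $(p,p')$. It has no element $\le\min\Lambda$, which is impossible.

In order (a), the interval $(p,p')$ is nonempty and has value $0$. So $[q,p)$ is thin on $\mathcal U$, and Lemma 5.7(c) applies. A chain is excluded, since no element of $K$ lies beyond $t_2$. In a nested half we get $q=2$ and $p=4$. The witness omitting $p'$ then contains $I_1=[3,4]$, contrary to (F1).

*Row 3.* Here $p\in\{2,3\}$, $q\in\{4,5\}$ and $p'\in\{6,7\}$. We claim that every state containing $p$ or $p'$ is good. Such a state contains $q$, since the three terms sum to at most $1$. In a chain, $s_1\in\{4,5\}$ and $s_1\Rightarrow q$, so $q=s_1$ and the claim follows.

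For the other two types, order (a) is excluded by Lemma 5.7(c). In order (b), the interval $(p,p')$ is thin on $\mathcal D$. By Lemma 5.7(d) and (4), the half is nested and $(p,p')=[e_2,f_3]=[s_1,t_2]$ has three elements. So $p=t_1$ and $p'=s_2$. A state containing $t_1$ is tight on $[p,q)=\{t_1,s_1\}$, so it omits $s_1$. By thinness it contains $t_2$, and hence the edge $T_2$. Symmetrically, a state containing $s_2$ contains $S_2$. This proves the claim.

The other element $q'$ of $\Lambda$ thus satisfies $p\Rightarrow q'$ and $p'\Rightarrow q'$. It lies in $\{2,3,6,7\}$, so it equals $p$ or $p'$ by Lemma 4.4. But no state contains both $p$ and $p'$, a contradiction.

*Row 4.* In either order, the witness omitting $p,q,q'$ meets both $(q,p)$ and $(p,q')$. It also has an element below $q$ and one above $q'$, which makes four elements.

*Row 5.* The witness containing $q'$ is $\{v,q',p\}$ with $v<q$. In order (a), the interval $[q,p)$ is therefore thin on $\mathcal D$. It has at least four elements, contrary to Lemma 5.7(d).

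In order (b), both $[q,q']$ and $[q',p)$ are thin on $\mathcal D$. The first has at least three elements, so it is not thin on $\mathcal U$, and hence the second is. The nested case of Lemma 5.7(c) would give $q'=2$. So the half is a chain and $q'=s_1$. By Lemma 5.7(d), $[s_1-2,s_1]\supseteq[e_i,f_{i+1}]$ for some $i$. This contradicts $e_1\le s_1-3$ and $f_3>s_1$, which follow from (2). ∎

**Lemma 6.5.** *If the upper half is broad and the lower half is one-gap, there is a solution.*

*Proof.* Orient the lower half as in Lemma 5.6, with centre $z$. It is not spread, so its ranges of level $3$ have the form $[a,z]$, $[k,m]$, $[m,b]$, where $a<z$ and $z+2\le k<m<b$. The triples
$$V_1=\{a,k,m\},\qquad V_2=\{z,m,b\}$$
are states of $\mathcal V$, and every $V$ is sufficient. A state omitting $z$, or both $k$ and $m$, has a good complement. Applying (F3) to $\bar U$ and $\frac12(V_1+V_2)$ shows that $\bar U(m)>0$.

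*The upper half is two-gap.* Then $m=5$ and $V_1\supseteq R_2$, or $m=7$ and $V_2\supseteq R_3$. Both contradict (F1).

*The upper half is nested.* Then $m\in\{t_2,s_2,b_3\}$.

If $m=b_3$, then $U_T=257$, $U_S=136$ and $V_2=\{z,7,8\}$. One of $U_T,U_S$ omits $z$, and its edge $T_2$ or $S_2$ misses $V_2$. So (F2) gives a solution.

If $m=s_2$, then (F2) for $U_T,V_2$ forces $z=t_1$, and (F2) for $U_T,V_1$ forces $k=t_2$. Since $V_1\not\supseteq I_2$, we get $I_2=[5,7]$, $z=2$ and $U_S=137$. A $V$ omitting $7$ lies in $\{1,2,5,6,8\}$, so (F3) applies to it and $U_S$.

If $m=t_2$, then $a\le2$, and (F2) for $U_S,V_1$ forces $k=s_1$. Hence $V_1=146$, $z=2$, $s_2=7$ and $b_3=8$. If $t_1=3$, then (F3) applies to $U_T=368$ and any $V$ omitting $6$. So $U_T=268$ and $U_S=147$.

By (4), $\{5\}$ is not a range of level at most $4$. Since also $5\in[k,m]$, Lemma 4.1 gives a $V$ containing $5$. By (F3) it meets both $\{2,6\}$ and $\{4,7\}$, so it equals $257$. Its average with $V_1$ shows that the lower half is spread, a contradiction.

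*The upper half is a chain, in either orientation.* Let $w\in\{4,5\}$ be the middle element of $K$. Every state containing $w$ is good. By (2), $U_S$ or its mirror version is a state $\{v,w,v'\}$ of $\mathcal U$ with $v\le w-3$, $v'\ge w+3$ and $K\subseteq(v,v')$.

Suppose that $w=z$. Then $z=4$ and $\{k,m\}=\{6,7\}$. Applying (F2) with $V_1$ forces $v'=7$. Then $[6,7]$ is the range $I_2$ or $R_3$, depending on the orientation. It is contained in $V_1$, contrary to (F1).

So $w\ne z$. A state containing $w$ has a bad complement. Hence $w\Rightarrow z$, and Lemma 5.3 gives a state $V_3$ of $\mathcal V$ containing $z$ and omitting $w$. By (F2), every $U$ containing $w$ contains $z$. Thus $z=v=2$, $w=5$, $v'=8$ and $K=\{3,5,7\}$.

Apply the reflected Lemma 4.4. The triple $258$ shows that $j=1$. So $U[3,5]\le1$ for all $U$, which gives $\bar U(4)=0$. Also, $[3,5]$ contains two ranges of level $4$ of the lower half. The first such range starts at $1$, so the third ends at or before $5$. By interlacing, $m\le5$. Therefore $V_1=145$ and $V_3=\{2,4,v''\}$ with $v''\ge6$. Now (F3) applies to $\bar U$ and $\frac12(V_1+V_3)$. ∎

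**Theorem 6.6.** *Let $(P,Q)$ be an ASM imprecise copula of size $n\le8$. Then $P\le C\le Q$ for a discrete copula $C$ whose matrix is the average of two, not necessarily distinct, permutation matrices. In particular, $(P,Q)$ avoids sure loss.*

*Proof.* By Section 2 we may assume that $n=8$. By Proposition 5.5, each half is trivial, simple, one-gap or broad.

If one half is trivial and the other is not broad, the latter has a good state, and this gives a solution. If both halves are broad, both are spread and (F3) applies. Up to reflection, Lemmas 6.1–6.5 cover all other combinations.

Lemma 5.1 now gives a half-integral copula between $P$ and $Q$. Twice its matrix is a nonnegative integer matrix with all row and column sums equal to $2$. By Kőnig's theorem, it is a sum of two permutation matrices. ∎

Theorems 3.1 and 6.6 prove Theorem 1.1. The averaging in Theorem 6.6 is necessary.

**Example 6.7.** Let $C$ be the copula of size $8$ whose matrix has entries $\frac12$, row by row, in the columns
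$$\{4,5\},\ \{2,7\},\ \{1,8\},\ \{3,6\},\ \{1,8\},\ \{2,7\},\ \{3,6\},\ \{4,5\}.$$
Put $P=\lfloor C\rfloor$ and $Q=\lceil C\rceil$. These are quasi-copulas of minimal range. They satisfy (IC), because $\lfloor\alpha+\beta\rfloor\le\lceil\alpha\rceil+\lfloor\beta\rfloor\le\lceil\alpha+\beta\rceil$.

A permutation copula between them would have a middle row $X$ that meets $Z_1=\{2,4\}$ and $Z_2=\{5,7\}$. By level $4$, $X$ meets $[3,4]$ and $[5,6]$. By level $5$, it contains none of $[2,3]$, $[4,5]$, $[6,7]$. So $2\in X$ implies $4\in X$, and $4\in X$ implies $5\notin X$, $6\in X$ and $7\notin X$. Hence no permutation copula lies between $P$ and $Q$.

## 7. Conclusion

For bounds of minimal range, the inequalities defining an imprecise copula guarantee the avoidance of sure loss exactly up to size $8$. This replaces the size $17$ in [3] by the optimal value $9$, and requiring self-duality does not change the threshold.

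The lower bound relies on the integrality of both bounds. For arbitrary real-valued discrete imprecise copulas, our example shows only that the smallest size is at most $9$, and we do not determine it here. The upper bound in our example has just three negative entries. It is natural to ask whether fewer are possible.
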